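# Safest Navigation of a Diffusing Planar Robot in Island-Free Workspaces: Exact Linearization for Round Velocity Sets and a Dichotomy for Mission Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planar robot that chooses its velocity from a compact convex neighborhood $U$ of the origin, is disturbed by isotropic Brownian noise, and maximizes the probability of reaching a goal before hitting an obstacle. Neither time nor effort is penalized. The main results concern island-free workspaces, in which all obstacles are attached to the outer wall. When $U$ is a disc centered at the origin, the exactly optimal plan is obtained from a single linear boundary value problem, of a type known from the near-critical Ising model. We use this structure to determine when the safest plan is also reasonably fast. Fix $U$, and consider island-free workspaces of diameter at most $R$ whose goal has diameter at least one. If $U$ is a centered disc, the mean mission time of the optimal plan is bounded by a polynomial in $R$. For every other $U$, however close to a disc, its worst-case value is $e^{\Theta(R)}$.

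*Keywords:* Path Planning; Stochastic Control; Navigation Functions; Exit Times; Dirac Equation

## 1. Introduction & Motivation

This paper asks two questions about the plan that makes a noisy robot most likely to reach its goal without a collision. Can that plan be found without search or iteration? And if nothing rewards haste, does the robot arrive in reasonable time? The objective underlies stochastic motion roadmaps [1] and the $\nu^\star$ planner of Chattopadhyay, Cascone and Ray [2]. The former adds a small penalty on path length. The latter argues that no such penalty is needed, but gives no bound on the duration of a mission.

### 1.1. Planning With Linear Equations

Several families of planners build a navigation field from linear equations:

- **Harmonic potentials** [3] avoid the spurious local extrema of artificial potential fields. They give the success probability of an *uncontrolled* robot, and are in general not optimal for a controlled one.
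- **Logarithmic transformations** [4–6] linearize the Bellman equation when control is unbounded and carries a quadratic or entropic cost matched to the noise. They are the basis of optimal navigation functions [7] and of recent learned planners [8]. They do not cover a hard speed limit with success probability as the only objective.
- **Language-measure optimization** [2] does treat that objective, through a sequence of linear systems with a policy update after each.

### 1.2. The $\nu^\star$ Model & Its Continuous Counterpart

In the symmetric case of [2], each of the eight grid moves $e$ occurs uncontrollably with probability $(1-\gamma)/8$. It occurs with a further probability $\gamma/8$ if the supervisor enables it. On a grid of mesh $s$, the optimal success probability satisfies
$$\sum_e (1-\gamma)\big(v(x+se)-v(x)\big)+\gamma\big(v(x+se)-v(x)\big)^+=0 .$$
With $\gamma=3s\to0$, this formally becomes $\Delta v+\max_{u\in U}u\cdot\nabla v=0$, where $U=\sum_e[0,e]$ is an octagon. If the moves are spread evenly over a circle, $U$ is a disc. This limit is only motivation. All our results concern the continuous model.

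### 1.3. Scope Of This Work & Key Contributions

1. **Exact linearization (Proposition 1).** For a centered disc, whose radius may vary with location, one linear problem gives the optimal plan in any island-free workspace. With $k$ islands, the problem becomes linear once $k$ points are correctly placed.
2. **Polynomial mission time (Proposition 2).** For a fixed centered disc, the mean mission time is at most $R^C$ in every island-free workspace of diameter at most $R$ whose goal has diameter at least one. The same holds conditionally on success.
3. **Exponential mission time otherwise (Proposition 3).** For every other fixed $U$, including the octagon above, there are such workspaces in which every optimal plan takes time $e^{cR}$.

The transformation in item 1 comes from statistical mechanics. Smirnov [9] introduced the primitive of the square of an Ising fermion, which converts a linear boundary condition into a Dirichlet condition. Park [10, 11] developed the massive version, in which this primitive solves the semilinear equation that appears here. Proposition 1 reads that identity in reverse, as a solution method for a control problem, and adapts it to workspaces with holes.

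Items 2 and 3 are the principal results, and we know of no earlier version of either. The closest phenomenon known to us is the exponential slowdown of a walk that is biased toward its target at selected vertices of a specially built graph [12].

Section 2 sets up the model and Section 3 linearizes it. Sections 4 and 5 prove the two halves of the dichotomy. Section 6 summarizes and lists what remains open.

## 2. Preliminaries: A Diffusion Model Of Navigation Under Uncertainty

We identify $\mathbb R^2$ with $\mathbb C$ and put $\partial=\frac12(\partial_1-i\partial_2)$, $\bar\partial=\frac12(\partial_1+i\partial_2)$. Open discs are written $B(x,r)$, with $B_r=B(0,r)$, and $|D|$ is the area of $D$. Positive constants $c,C$ depend only on $U$ unless stated otherwise.

### 2.1. Problem Formulation

**Definition 1 (Workspace).** A *workspace* $\Omega$ is the inside of a Jordan curve, the *wall*, with $k+1$ disjoint closed Jordan domains removed from it. One of these is the *goal* and the others are *islands*. All boundary curves are $C^{2,1}$. The wall and the islands are the *obstacles*. The workspace is *island-free* if $k=0$. For $R\ge2$, $\mathcal W_R$ denotes the island-free workspaces of diameter at most $R$ whose goal has diameter at least $1$.

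No bound is placed on curvature or corridor width, so $\mathcal W_R$ contains arbitrarily intricate mazes.

**Definition 2 (Navigation Problem).** Let $U$ be compact and convex, with $\bar B_\beta\subset U\subset\bar B_M$ for some $\beta,M>0$. The robot moves by
$$dX_t=u_t\,dt+\sqrt2\,dW_t,$$
where $W$ is a planar Brownian motion and $u_t\in U$ is progressively measurable. The exit time from an open set $D$ is $\tau_D$, and $\tau=\tau_\Omega$ is the *mission time*. The mission *succeeds* if $X_\tau$ lies on the goal. We write $v(x)$ for the maximal probability of success from $x$, and set $v=1$ on the goal.

Any constant nondegenerate noise covariance reduces to this case by a linear change of coordinates.

### 2.2. Standard Facts & A Steering Estimate

Put $H(p)=\max_{u\in U}u\cdot p$. We use Harnack's inequality and the usual gradient estimates [13], together with the following standard facts [13, 14].

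**(F1)** The function $v$ belongs to $C^2(\bar\Omega)$ and solves
$$\Delta v+H(\nabla v)=0,\tag{1}$$
with $v=1$ on the goal and $v=0$ on the obstacles. The difference of two solutions of (1) solves a linear equation with bounded drift. Hence the comparison principle, the strong maximum principle and Hopf's lemma apply. Under any control, $v(X_{t\wedge\tau})$ is a supermartingale. Optimal controls exist, and they are exactly those with $u_t\cdot\nabla v(X_t)=H(\nabla v(X_t))$ for almost all $t<\tau$. Under them $v(X_{t\wedge\tau})$ is a martingale. All this remains true when $U$ is a centered disc of smoothly varying positive radius.

**(F2)** By Girsanov's theorem and Cauchy–Schwarz, an event of the first time unit that has probability $q$ without control has probability at least $cq^2$ under any control. In particular, the robot draws a small closed loop around any point within a fixed distance, in unit time, with probability bounded below. It then hits every connected set of diameter at least $1$ containing that point.

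**Lemma 1.** *Let the goal have diameter at least $1$. Suppose $B(p,\ell)$ lies in the union of $\Omega$ and the goal, with $\ell>1$. Then for $|x-p|\le1$,*
$$v(p)-v(x)\le Ce^{-c\ell}\Big(v(p)-\inf_{B(p,\ell)}v\Big).$$

*Proof.* Fix $0<t<v(p)$. By the maximum principle, the component $K$ of $\{v>t\}$ that contains $p$ also contains the goal.

Steer toward $p$ at speed $\beta$. Outside $B(p,1+2/\beta)$, the distance to $p$ has drift at most $-\beta/2$. Call one time unit, followed by the return to this disc, an attempt. Each attempt hits $K$ with probability at least $c$ by (F2), and reaches distance $\ell$ with probability at most $Ce^{-c\ell}$. So the robot hits $K$ before leaving $B(p,\ell)$ with probability at least $1-Ce^{-c\ell}$. Apply the supermartingale property and let $t\uparrow v(p)$. ∎

## 3. Optimal Planning Via A Linear Boundary Value Problem

In this section $U$ is the centered disc of radius $b(x)>0$, with $b$ smooth on $\bar\Omega$. Put $f=\partial v$. Since $\Delta v=4\bar\partial f$ and $\nabla v=2\bar f$, Eq. (1) reads
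$$\bar\partial f=-\tfrac b2|f|.\tag{2}$$
Where $f\neq0$, a local square root $\phi=\sqrt f$ therefore solves the massive Dirac equation
$$\bar\partial\phi=-\tfrac b4\,\bar\phi ,\tag{3}$$
which is linear over $\mathbb R$. The square root may change sign around holes and around zeros of $f$. The next definition factors out these sign changes.

**Definition 3 (Linear Planning Problem).** Choose one point $o_j$ inside each of the $k+1$ holes of $\Omega$. For a monic polynomial $P$ of degree $k$ with all roots in $\Omega$, put $r=P/\prod_j(z-o_j)$. Let $n$ be the unit normal pointing into $\Omega$. Problem $(\mathrm D_P)$ asks for $g\in W^{1,4}(\Omega;\mathbb C)$ with
$$\bar\partial g=-\frac b4\,\frac{|r|}{r}\,\bar g\ \text{ in }\Omega,\qquad rng^2\ge0\ \text{ on the obstacles},\qquad rng^2\le0\ \text{ on the goal}.$$

At each boundary point these conditions confine $g$ to a prescribed real line. So $(\mathrm D_P)$ is linear over $\mathbb R$.

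**Proposition 1.**

1. *There is a polynomial $P_\star$ for which the solutions of $(\mathrm D_{P_\star})$ are exactly the real multiples of one zero-free function $g_\star$, and $\partial v=rg_\star^2$.*
2. *For any $P$ and any nonzero solution $g$ of $(\mathrm D_P)$, the form $2\operatorname{Re}(rg^2dz)$ has a primitive $\tilde v$ that is constant on each boundary curve. The constants on the obstacles agree if and only if $P=P_\star$.*
3. *If $\Omega$ is island-free, then $P_\star=1$. For any nonzero solution $g$ of $(\mathrm D_1)$, the optimal control is to move at full speed with heading $\arg(z-o_0)-2\arg g(z)$.*

*Proof.* **Statement 1:** We use the similarity principle [15]. Let $s$ be the Cauchy transform of the bounded function $-\frac b2|f|/f$, taken to be zero where $f=0$. Then $s\in W^{1,4}_{\rm loc}(\mathbb C)$, and $e^{-s}f$ is holomorphic by (2).

By Hopf's lemma, $fn>0$ on the obstacles and $fn<0$ on the goal. So $f$ has winding number $-1$ along each boundary curve traversed counterclockwise. By the argument principle it has $-1+(k+1)=k$ zeros. Let $P_\star$ have these zeros.

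Then $f/r$ is zero-free, belongs to $W^{1,4}$, and has winding number $0$ around every hole. It therefore has a single-valued square root $g_\star$. By (2), $g_\star$ solves $(\mathrm D_{P_\star})$.

Let $g$ be another solution. Put $\omega=g/g_\star$, $m=\operatorname{Im}\omega$ and $a=b|f|/f$. Then $2\bar\partial\omega=iam$, which says that
$$\nabla\operatorname{Re}\omega=i(am-\nabla m).$$
Hence $\Delta m-\operatorname{div}(am)=0$ weakly, and $m=0$ on $\partial\Omega$. This is the adjoint of the Dirichlet problem for $\Delta+a\cdot\nabla$, which is uniquely solvable for every right-hand side. So $m=0$, and $\omega$ is a real constant.

**Statement 2:** We have $\bar\partial(rg^2)=-\frac b2|rg^2|$. This is real, so the form is closed. It vanishes on boundary tangents, so it has no periods and $\tilde v$ is constant on each boundary curve. The same identity shows that $\tilde v$ solves (1).

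Suppose $\tilde v=0$ on all obstacles, and let $v_1$ be its value on the goal. If $v_1=0$, then $g=0$ by the maximum principle. If $v_1<0$, then Hopf's lemma contradicts $\partial_n\tilde v=2rng^2\ge0$ on the obstacles. So $v_1>0$, and comparison gives $\tilde v=v_1v$, that is, $rg^2=v_1f$. Since $g$ is bounded, $P$ divides $P_\star$, and the degrees agree. The converse follows from Statement 1.

**Statement 3:** Here $k=0$ and $r=1/(z-o_0)$. The optimal heading is $\arg\nabla v=-\arg(rg_\star^2)$. ∎

## 4. Polynomial Mission Time For Round Velocity Sets

Now let $b$ be constant and $\Omega\in\mathcal W_R$. The optimal robot is the diffusion with generator $\mathcal L=\Delta+a\cdot\nabla$, where $a=b\nabla v/|\nabla v|$.

The absence of critical points does not by itself bound the mission time, because noise can repeatedly undo the robot's progress. A region that traps the robot would appear as a high peak of a stationary density. We first use rotational symmetry to exclude deep *valleys* of such densities. Linearity then turns a peak for one solution of (3) into a valley for another.

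### 4.1. Stationary Densities, Rotation & Duality

For a zero-free solution $\phi$ of (3), put
$$a_\phi=b\bar\phi/\phi,\qquad \mathcal L_\phi^*m=\Delta m-\operatorname{div}(a_\phi m).$$
If $\phi=\sqrt f$, then $a_\phi=a$.

**Lemma 2.** *Let $\phi$ be a zero-free solution of (3) on a simply connected domain $O$.*

1. *A real function $m$ solves $\mathcal L^*_\phi m=0$ if and only if $m=\operatorname{Im}\omega$ for some $\omega$ such that $\omega\phi$ solves (3). The real part $\psi$ of $\omega$ is determined up to a constant by*
$$\nabla\psi=i(a_\phi m-\nabla m).\tag{4}$$
2. *If moreover $m>0$, then $\eta=\omega\phi$ is zero-free, and $m'=m/|\omega|^2$ solves $\mathcal L^*_\eta m'=0$.*
3. *Let $m>0$ solve $\mathcal L_\phi^*m=0$. Let $V\Subset O$ be open, of diameter at most $R$, with $|\nabla\phi|\le\Lambda|\phi|$ on $\partial V$. Then*
$$\inf_Vm\ \ge\ \frac{\min_{\partial V}m}{1+2R\Lambda}.$$

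*Proof.* **Statement 1:** By (3),
$$\bar\partial(\omega\phi)+\tfrac b4\overline{\omega\phi}=\phi\big(\bar\partial\omega-\tfrac i2a_\phi\operatorname{Im}\omega\big).$$
The right side vanishes exactly when (4) holds. Eq. (4) is solvable exactly when $a_\phi m-\nabla m$ is divergence-free.

**Statement 2:** The function $(-1/\omega)\eta=-\phi$ solves (3), and $\operatorname{Im}(-1/\omega)=m'$. Apply Statement 1 to $\eta$.

**Statement 3:** Fix $y\in V$. For small real $t$, the rotated function $e^{it/2}\phi(y+e^{it}(z-y))$ solves (3) locally. Differentiating at $t=0$ gives the solution $\frac i2\phi+\partial_{\rm rot}\phi$, where $\partial_{\rm rot}$ is the derivative along the vector $i(z-y)$. By Statement 1,
$$m_y=1+2\operatorname{Im}(\partial_{\rm rot}\phi/\phi)$$
solves $\mathcal L^*_\phi m_y=0$. It equals $1$ at $y$ and is at most $1+2R\Lambda$ on $\partial V$.

The ratio $q=m_y/m$ solves $m\Delta q+(2\nabla m-ma_\phi)\cdot\nabla q=0$. The maximum principle gives
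$$\frac1{m(y)}=q(y)\le\frac{1+2R\Lambda}{\min_{\partial V}m}.\qquad∎$$

**Remark 1.** The map $\omega\mapsto-1/\omega$ is the classical duality of planar conductivities [16]. What matters here is that the dual drift again comes from a solution of (3), so Statement 3 applies to it too.

We need a bound on $\Lambda$ that does not depend on the shape of the wall. It is an analogue of Koebe's distortion theorem.

**Lemma 3.** *If $B(x,1)\subset\Omega$, then a local square root $\phi$ of $f$ satisfies $|\nabla\phi(x)|\le C|\phi(x)|$.*

*Proof.* Extend $a$ by zero outside $\Omega$. Take a positive weak solution $m$ of $\Delta m=\operatorname{div}(am)$ on a disc containing $\bar\Omega$, for instance a Green function of a larger disc with a distant pole. Define $\omega=\psi+im$ on the first disc by (4), with $a$ in place of $a_\phi$. Normalize so that $\omega(x)=i$.

Harnack's inequality gives $c\le m\le C$ on $B(x,3/4)$. There $\bar\partial\omega$ is bounded, so $\omega$ differs by a bounded Cauchy transform from a holomorphic function with bounded imaginary part. Hence $|\omega|\le C$ on $B(x,1/2)$.

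Locally $\omega f$ is a product of two solutions of (3), so $\bar\partial(\omega f)$ is real. Thus there is a real function $v^\dagger$ on the universal cover of $\Omega$ with $\partial v^\dagger=\omega f$. Equivalently,
$$\nabla v^\dagger=\psi\nabla v-m\,i\nabla v.$$
By Proposition 1, $v$ has no critical points. Each level set is therefore one Jordan curve around the goal. It lifts to a single line, along which $v^\dagger$ is strictly monotone. So $\Phi=v-iv^\dagger$ is injective on the cover, and hence on $B(x,1)$.

The Jacobian of $\Phi$ is $m|\nabla v|^2$, and $|D\Phi|^2=(1+|\omega|^2)|\nabla v|^2$. So $\Phi$ is $C$-quasiconformal on $B(x,1/2)$. A quasiconformal map of a disc is quasisymmetric on the concentric disc of half the radius, with bounds depending only on its distortion [17, §3.6]. Therefore
$$\max_{|z-x|\le1/4}|\Phi(z)-\Phi(x)|\le Cr_1,\qquad r_1=\min_{|z-x|=1/16}|\Phi(z)-\Phi(x)|.$$
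The image of $B(x,1/16)$ contains a disc of radius $r_1$, so $r_1\le\operatorname{osc}_{B(x,1/16)}v$. The interior gradient estimate now gives
$$S:=\sup_{B(x,1/8)}|f|\le C\sup_{B(x,1/16)}|f|.$$

By (2), $|\bar\partial\log f|\le b/2$. So on $B(x,1/8)$ the nonnegative function $\log(S/|f|)$ is within $C$ of a harmonic function. It is at most $C$ somewhere in $B(x,1/16)$, and Harnack's inequality yields $|f(x)|\ge cS$.

Finally, (3) implies $\Delta\phi=\frac{b^2}4\phi$. Hence $|\nabla\phi(x)|\le C\sqrt S\le C|\phi(x)|$. ∎

### 4.2. Escape From Simply Connected Regions

**Lemma 4.** *For every simply connected domain $D\subset\Omega$, we have $\sup_x\mathbb E_x\tau_D\le CR^8$.*

*Proof.* Let $d$ be the distance to the complement of $D$, which is connected and unbounded. By (F2), from any point with $d\le4$ the robot leaves $D$ in unit time with probability at least $c$. So its mean time in $\{d<4\}$ before $\tau_D$ is at most $C$. For the same reason, it suffices to bound the mean exit time from each component $V$ of $\{d>3\}$.

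Let $O$ be the component of $\{d>2\}$ containing $\bar V$. Both $V$ and $O$ are simply connected, because the sets $\{d\le3\}$ and $\{d\le2\}$ are connected. In particular $\partial V$ is connected. Fix a branch $\phi=\sqrt f$ on $O$.

*A stationary density.* Let $m$ be the occupation density, up to time $\tau_D$, of the robot started from Lebesgue measure on $D\cap\{d<2\}$. Then $m>0$ and $\mathcal L_\phi^*m=0$ on $O$, and
$$\int_{D\cap\{d<4\}}m\le CR^2.\tag{5}$$

Let $x\in\partial V$. By Lemma 3, the coefficients of $\mathcal L^*_\phi$ are bounded on $B(x,1)$. Harnack's inequality and the gradient estimate give $m\asymp m(x)$ and $|\nabla m|\le Cm$ on $B(x,1/2)$.

The set $B(x,2)\cap\{d<2\}$ contains a disc of radius $1/4$. From that disc, by (F2), the robot spends mean time at least $c$ in $B(x,1/2)$ before leaving $B(x,3)$. Hence $m\ge c$ on $\partial V$. Lemma 3 and Statement 3 of Lemma 2 give
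$$m\ge c/R\quad\text{on }V.\tag{6}$$

*The upper bound.* Define $\omega=\psi+im$ on $O$ by (4), with $\psi=0$ at one point of $\partial V$. Cover $\partial V$ by discs of radius $1/2$ that are centered on it and have bounded overlap. On each disc, both $\sup m$ and the oscillation of $\psi$ are at most $C$ times the integral of $m$. Since $\partial V$ is connected, (5) gives $|\omega|\le CR^2$ on $\partial V$.

So the dual density $m'=m/|\omega|^2$ is at least $cR^{-4}$ on $\partial V$. There we also have $|\nabla\omega|\le Cm\le C|\omega|$, so $\eta=\omega\phi$ satisfies $|\nabla\eta|\le C|\eta|$. Statements 2 and 3 of Lemma 2 give $m'\ge cR^{-5}$ on $V$. Since $|\omega|\ge m$,
$$m\le1/m'\le CR^5\quad\text{on }V.\tag{7}$$

*The exit time.* We finish with Talenti's level-set argument [18]. By (6) and (7), $K=\sup_Vm/\inf_Vm$ is at most $CR^6$. Let $T$ be the mean exit time from a smooth subdomain of $V$, so that $\mathcal LT=-1$. The field $j=am-\nabla m$ is divergence-free, and
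$$-m=\operatorname{div}(m\nabla T)+j\cdot\nabla T.$$
Integrate over $\{T>t\}$ for a regular value $t>0$. The last term contributes zero. Writing $\mathcal A(t)=|\{T>t\}|$, we obtain $\int_{T=t}|\nabla T|\le K\mathcal A(t)$.

The isoperimetric inequality, Cauchy–Schwarz and the coarea formula give, for almost every $t\in(0,\max T)$,
$$4\pi\mathcal A(t)\le\int_{T=t}|\nabla T|\int_{T=t}|\nabla T|^{-1}\le-K\mathcal A(t)\mathcal A'(t).$$
Thus $\max T\le K|V|/4\pi\le CR^8$. Exhaust $V$ by such subdomains. ∎

### 4.3. Assembly Over Level Bands

The workspace itself is not simply connected. We divide it into bands between level curves of $v$ and cut each band at its narrowest point. The summation over bands follows Cranston and McConnell [19].

**Proposition 2.** *Let $U$ be a disc centered at the origin. There is $C=C(U)$ such that, for every $\Omega\in\mathcal W_R$ and every $x\in\Omega$, the optimal control satisfies*
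$$\mathbb E_x\tau\le R^C\qquad\text{and}\qquad\mathbb E_x[\tau\mid\text{success}]\le R^C.$$

*Proof.* For $j\in\mathbb Z$ put $t_j=2^j/(1+2^j)$ and $D_j=\{t_{j-1}<v<t_{j+1}\}$. Each $D_j$ is an annulus. Let $\ell$ be the distance between its two boundary curves.

*The band has a short cut.* Suppose $\ell>1$. Follow a straight line from the goal until it first meets $\{v=t_{j+1}\}$. For each point $p$ on the way, $v>t_{j-1}$ on $B(p,\ell)$. By Lemma 1, a step of length at most one reduces $v-t_{j-1}$ by a fraction at most $Ce^{-c\ell}$. Therefore
$$1-(R+1)Ce^{-c\ell}\le\frac{t_{j+1}-t_{j-1}}{1-t_{j-1}}\le\frac34 .$$
So $\ell\le C\log R$ in all cases.

*Escape from a band.* Removing a shortest segment between the two boundary curves makes $D_j$ simply connected. By Lemma 4, the robot leaves $D_j$ or hits the segment in mean time at most $CR^8$.

From the segment, repeated use of (F2) lets the robot follow it to its outer end and cross the outer curve. This takes time at most $\ell+2$ and has probability at least $e^{-C(\ell+1)}\ge R^{-C}$. Hence $T_j:=\sup_y\mathbb E_y\tau_{D_j}\le R^C$.

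If $|D_j|\le1$, the uncontrolled robot lies outside $D_j$ at time $|D_j|$ with probability at least $1-1/4\pi$. Then (F2) gives $T_j\le C|D_j|$. In both cases $T_j\le R^C|D_j|$. Since $\sum_j|D_j|\le2|\Omega|$, we conclude, after enlarging $C$, that
$$\sum_jT_j\le R^C.\tag{8}$$

*Counting visits.* A *visit* to $D_j$ starts at level $t_j$ and ends at level $t_{j-1}$ or $t_{j+1}$, where the next visit starts. Apart from an initial stretch inside one band, the visits exhaust $[0,\tau)$. Let $N_j$ count the visits to $D_j$.

Since $v(X_t)$ is a martingale, $\min(v(X_t),t_j)$ is a supermartingale. Its mean loss in each visit to $D_j$ is
$$\frac{(t_{j+1}-t_j)(t_j-t_{j-1})}{t_{j+1}-t_{j-1}}=\frac{t_j(1-t_j)}3 .$$
Its total mean loss is $\min(v(x),t_j)-t_jv(x)$. Hence
$$\mathbb E_xN_j\le3\min\{1,\,v(x)/t_j\}.$$
Together with (8), this bounds $\mathbb E_x\tau$.

For the conditional bound, note that $v\le2t_j$ on $D_j$, and that $v\le4v(x)$ on the initial stretch. So
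$$\mathbb E_x[\tau\mathbf 1_{\rm success}]=\mathbb E_x\int_0^\tau v(X_t)\,dt\le10\,v(x)\sum_jT_j .$$
Divide by $v(x)$ and use (8). ∎

The planner of [2] works with a small termination probability. Its continuous analogue is a discount rate $\vartheta$.

**Corollary 1.** *Under the hypotheses of Proposition 2, a control maximizing $\mathbb E_x[e^{-\vartheta\tau}\mathbf 1_{\rm success}]$ succeeds with probability at least $(1-\vartheta R^C)\,v(x)$.*

*Proof.* Its success probability is at least its discounted value. That value is at least the discounted value of the safest control. Now use $e^{-\vartheta\tau}\ge1-\vartheta\tau$. ∎

## 5. Exponential Mission Time For All Other Velocity Sets

Assume now that $U$ is not a disc centered at the origin. We build a hall with one exit, toward which $v$ rises along a narrow ridge. On one side of the ridge, the optimal velocity carries the robot away from the ridge and back into the hall. The robot must therefore restart exponentially often.

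### 5.1. An Explicit Navigation Field

Put $e_\theta=(\cos\theta,\sin\theta)$ and $h(\theta)=H(e_\theta)$. The function $h$ is positive, Lipschitz and nonconstant.

**Lemma 5.** *After an orthogonal change of coordinates, $h(\theta)\cos\theta$ has a unique maximizer $\alpha$ modulo $2\pi$, and $0<\alpha<\pi/2$. Moreover, $u\cdot e_\alpha$ has a unique maximizer $\mu\in U$, and $\mu=|\mu|e_{2\alpha}$.*

*Proof.* The convex homogeneous function $\sigma(p)=\max_\theta h(\theta)e_\theta\cdot p$ is differentiable at almost every unit vector $p$. At such $p$ the maximizing point $h(\theta)e_\theta$ is unique and equals $\nabla\sigma(p)$.

If this point were parallel to $p$ almost everywhere, then $\sigma$ would be constant on the unit circle, and $h$ would equal that constant. So choose $p$ for which it is not parallel. Rotate $p$ to $e_0$, and reflect if necessary. Since $\sigma(p)>0$, we get $0<\alpha<\pi/2$.

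Let $u\in U$ maximize $u\cdot e_\alpha$. Near $\alpha$, the function
$$(u\cdot e_\theta)\cos\theta=\tfrac12(u\cdot e_{2\theta}+u_1)$$
is at most $h(\theta)\cos\theta$, with equality at $\alpha$. So it has a local maximum at $\alpha$, and $u$ is a positive multiple of $e_{2\alpha}$. The equation $u\cdot e_\alpha=h(\alpha)$ fixes its length. ∎

Put $\varepsilon=\min(\mu_2,\ \mu\cdot e_\alpha)/100>0$. Choose an open interval $N$ around $\alpha$, of length less than $\varepsilon/|\mu|$, such that for $\theta\in N$ every maximizer of $u\cdot e_\theta$ is within $\varepsilon$ of $\mu$.

Fix $\lambda>0$ slightly below $h(\alpha)\cos\alpha$. Then $\lambda-h(\theta)\cos\theta$ is positive on an interval $(\theta_-,\theta_+)$ and vanishes at its ends, where
$$\alpha<\theta_-<\theta_+<\alpha+2\pi,\qquad \theta_-\in N,\qquad\theta_+-2\pi\in N.$$
Solve, on the real line,
$$\theta'=\lambda-h(\theta)\cos\theta,\qquad\rho'=-\rho\,h(\theta)\sin\theta,\qquad\theta(0)=\pi,\quad\rho(0)=1.$$
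The angle $\theta$ increases from $\theta_-$ to $\theta_+$. Define
$$\xi=-\lambda^{-1}\rho\cos\theta,\qquad w(x)=e^{-\lambda x_1}\xi(x_2).$$
Differentiation gives $\xi'=\rho\sin\theta$ and $\xi''=\rho(\lambda\cos\theta-h(\theta))$. Consequently
$$\nabla w=e^{-\lambda x_1}\rho(x_2)\,e_{\theta(x_2)},\qquad\Delta w+H(\nabla w)=0.\tag{9}$$

The profile $\xi$ is positive on a bounded interval $I$ and negative outside $\bar I$. Fix $A\ge2$ such that $\bar I\subset(-A+1,A-1)$, and such that $\theta(x_2)$ stays in a compact subset of $N$, modulo $2\pi$, when $|x_2|\ge A$.

**Definition 4.** A control on the whole plane is *swept* if $|u_t-\mu|\le\varepsilon$ whenever the robot is outside the strip $\{|x_2|<A\}$.

**Lemma 6.** *Under a swept control, the total time $S$ spent in the strip satisfies $\mathbb P(S>s)\le Ce^{-cs}$. With probability at least $1-Ce^{-cs}$,*
$$|X_t-X_0-t\mu|\le2\varepsilon t+s\quad\text{for all }t\ge0.\tag{10}$$

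*Proof.* Define a $C^1$ function $\zeta$ by $\zeta=0$ on $(-\infty,-A]$, by $\zeta''=M\zeta'+1$ on $[-A,A]$, and by $\zeta''=-\frac12\mu_2\zeta'$ on $[A,\infty)$. It is bounded and nondecreasing.

The process $\zeta(X_{t,2})$ has drift at least $1$ in the strip and at least $0$ outside it. So after any stopping time, the conditional mean of the remaining time in the strip is at most $\sup\zeta$. Iterating Markov's inequality gives the tail bound for $S$.

The left side of (10) is at most $2MS+\varepsilon t+\sqrt2|W_t|$. The variable $\sup_t(\sqrt2|W_t|-\varepsilon t)$ also has an exponential tail. ∎

### 5.2. Construction Of The Workspace

The level set $\{w=-1\}$ consists of the two graphs $x_1=\lambda^{-1}\log|\xi(x_2)|$ over the components of $\mathbb R\setminus\bar I$. Their slope is $-\tan\theta(x_2)$. Each graph has one end asymptotic to a horizontal line as $x_1\to-\infty$. The other end has the limiting direction of a side of the wedge
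$$\mathcal K=\{x:\ x\cdot e_{\theta_-}>0,\ x\cdot e_{\theta_+}>0\}\subset\{x\cdot e_\alpha>0\}.$$
The wedge contains $e_0$ and the closed disc $\bar B(\mu,3\varepsilon)$.

For a large fixed $r_0$, the set $\{w>-1\}\setminus\bar B_{r_0}$ thus has two components. One is a *hall*, which converges to $\mathcal K$ under rescaling. The other is a *corridor* along the negative $x_1$-axis. The set $\{w\ge1\}$ is bounded by a single graph over $I$ and, for large $r_0$, does not meet the hall.

**Definition 5.** For large $R$, take the inside of the wall to be $\{w>-1\}\cap B_{3R}$, and take the goal to be $\{w\ge1\}\cap\bar B_{2R}$. Round the corners of both sets by slightly shrinking them outside $B_R$. This defines $\Omega_R\in\mathcal W_{6R}$.

The function $\hat v=2v-1$ solves (1). On $\partial\Omega_R$ we have $\hat v\le w$, with equality inside $B_R$. By (9) and comparison, the error $\mathcal E=w-\hat v$ is nonnegative. It is at most $2$ on $\Omega_R\cap B_R$.

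**Lemma 7.** *With $\kappa=\varepsilon/(4|\mu|)$, we have $\mathcal E\le Ce^{-cR}$ on $\Omega_R\cap B_{\kappa R}$.*

*Proof.* Put $\delta=-\hat v(Re_0/2)$.

*Step 1: both functions are flat deep in the hall.* Let $\mathcal C$ be a compact subset of $\mathcal K\cap B_1$. We claim that
$$|w|+|\hat v+\delta|\le Ce^{-cR}\quad\text{on }R\mathcal C,\tag{11}$$
with constants depending also on $\mathcal C$.

The segments from $Re_0/2$ to $R\mathcal C$ stay at distance at least $cR$ from the wall. Applying Lemma 1 along them, in both directions, bounds $|\hat v+\delta|$. Since $\lambda=h(\theta_\pm)\cos\theta_\pm$, we also have
$$\log|w(x)|\le-h(\theta_\pm)\,x\cdot e_{\theta_\pm}+o(R)$$
on $B_R$, with the sign chosen as that of $x_2$. This proves (11).

*Step 2: reduction to a bound on $\delta$.* Let $u^0(x_2)$ be a Borel choice of maximizer of $u\cdot e_{\theta(x_2)}$. This feedback is swept. Under it, $\mathcal E(X_t)$ is a bounded submartingale until the robot leaves $\Omega_R\cap B_R$, by (9) and (F1).

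Start at $x\in\Omega_R\cap B_{\kappa R}$. Put $T=R/(2|\mu|)$ and $p(x)=\mathbb P_x(\tau\le T)$. Apply (10) with $s=\kappa R$. Outside an event of probability $Ce^{-cR}$, the path stays in $B_R$ up to time $T$, and $X_T\in T\bar B(\mu,3\varepsilon)$. Since $\mathcal E=0$ on $\partial\Omega_R\cap B_R$, (11) gives
$$\mathcal E(x)\le\delta^+\big(1-p(x)\big)+Ce^{-cR}.\tag{12}$$
It remains to show that $\delta\le Ce^{-cR}$. We may assume $\delta>0$. Then (12) becomes
$$\hat v+\delta\ge w+\delta p-Ce^{-cR}\quad\text{on }\Omega_R\cap B_{\kappa R}.\tag{13}$$

*Step 3: along the ridge, $p$ decays more slowly than $w$.* Consider the Sturm–Liouville operator
$$\mathcal M_\lambda=\frac{d^2}{dx_2^2}+u^0_2\frac{d}{dx_2}+\lambda^2-\lambda u_1^0 .$$
By (9), $\mathcal M_\lambda\xi=0$, so its top Dirichlet eigenvalue on $I$ is zero. On the larger interval $(-A,A)$ the top eigenvalue is strictly positive. It stays positive when $\lambda$ is replaced by a slightly smaller $\lambda'>0$.

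Let $\tilde\xi>0$ be the corresponding eigenfunction, and put $Z=e^{-\lambda'x_1}\tilde\xi(x_2)$. Run the feedback $u^0$ on the whole plane. Then $Z(X_t)$ is a bounded submartingale in the half-strip $\{x_1>0,\ |x_2|<A\}$, and $Z$ vanishes on its long sides.

By Lemma 6, the robot stays in the half-strip until time $T-1$ with probability at most $Ce^{-cR}$. So it exits through $\{x_1=0\}$ before that time with probability at least $cZ(x)-Ce^{-cR}$. From there it leaves $\Omega_R$ in unit time with probability at least $c$, if it has not already done so. Hence, in the half-strip,
$$p\ge cZ-Ce^{-cR}.\tag{14}$$

*Step 4: conclusion.* Let $0<\kappa'<\kappa/4$. Start at $y=(\kappa R/2,0)$ and apply the constant control $(-\beta,0)$ for time $(\kappa/2-\kappa')R/\beta$. Stop early if $\sqrt2|W_t|$ reaches $\sqrt R$.

Along the stopped path, $|w|\le e^{-\lambda\kappa'R+C\sqrt R}$, and the path stays in $\Omega_R\cap B_{\kappa R}$. With probability at least $c/R$, it is not stopped early and ends within distance $1$ of $(\kappa'R,0)$. Since $\hat v(X_t)$ is a supermartingale, (11), (13) and (14) give
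$$Ce^{-cR}\ge\hat v(y)+\delta\ge\frac cR\,\delta\,e^{-\lambda'\kappa'R}-e^{-\lambda\kappa'R+C\sqrt R}-Ce^{-cR}.$$
The rates in the terms $e^{-cR}$ do not depend on $\kappa'$, so we may choose $\kappa'$ with $\lambda\kappa'\le c$. Then
$$\delta\le e^{-(\lambda-\lambda')\kappa'R+C\sqrt R}.\qquad∎$$

### 5.3. Behavior Of The Optimal Robot

**Proposition 3.** *Suppose $U$ is not a disc centered at the origin. There is $c=c(U)>0$ with the following property. For every large $R$ there is a point $x_R\in\Omega_R$ such that $v(x_R)=\frac12+o(1)$, while every optimal control from $x_R$ satisfies*
$$\mathbb P\big(\text{success and }\tau\le e^{cR}\big)\le e^{-cR}.$$

*Proof.* The error $\mathcal E$ solves a linear equation with bounded drift and vanishes on $\partial\Omega_R\cap B_R$. In $\{|x_2|\ge A-1\}$, that boundary consists of graphs with bounded slope and curvature. Lemma 7 and the interior and boundary gradient estimates give
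$$|\nabla\mathcal E|\le Ce^{-cR}\quad\text{on }\Omega_R\cap B_{\kappa R/2}\cap\{|x_2|\ge A\}.$$
By (9), $|\nabla w|\ge e^{-C|x|}$. Let $L$ be a sufficiently small constant multiple of $R$. Then $|\nabla\mathcal E|=o(|\nabla w|)$ on $\Omega_R\cap B_{2L}\cap\{|x_2|\ge A\}$.

On this set the direction of $\nabla v$ lies in $N$. By (F1), every optimal control is within $\varepsilon$ of $\mu$ there. Take $x_R=(L,0)$. Lemma 7 gives $v(x_R)\to\frac12$.

A *trial* starts when the robot is at a point $x$ of the hall with $|x|=L$. It ends when the robot reaches $|x|=2L$, reaches $|x|=r_0$, or collides. If we continue the control by the constant $\mu$ after the trial, it is swept, so Lemma 6 applies conditionally on the past.

Since $\mathcal K\subset\{x\cdot e_\alpha>0\}$, the angle between $x$ and $\mu$ is at most $\pi/2+\alpha+o(1)$. Hence
$$|x+t\mu|\ge\tfrac13\,(L+t|\mu|)\cos\alpha\quad\text{for all }t\ge0 .$$
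Apply (10) with $s=\frac16L\cos\alpha$, and recall that $\varepsilon\le|\mu|\cos\alpha/100$. Except with conditional probability $Ce^{-cL}$, the trial stays outside $\bar B_{r_0}$ and does not reach $|x|=2L$ within unit time.

To succeed, the robot must leave the hall through $\bar B_{r_0}$. So success by time $t$ requires one of the first $\lceil t\rceil+1$ trials to be exceptional. This has probability at most $C(t+2)e^{-cL}$. Take $t=e^{cL/2}$ and decrease $c$. ∎

**Corollary 2 (Dichotomy).** *Let $\mathcal T_U(R)$ be the supremum of $\mathbb E_x\tau$ over $\Omega\in\mathcal W_R$, starting points $x$, and optimal controls. If $U$ is a disc centered at the origin, then $\mathcal T_U(R)\le R^C$. Otherwise $\mathcal T_U(R)=e^{\Theta(R)}$ as $R\to\infty$.*

*Proof.* Propositions 2 and 3 give everything except the bound $\mathcal T_U(R)\le e^{CR}$. Translate $\Omega$ into $\{0\le x_1\le R\}$. Under any control, $e^{(M+1)X_{t,1}}$ has drift at least $1$ there. So $\mathbb E_x\tau\le e^{(M+1)R}$. ∎

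## 6. Summary & Future Research

For a diffusing planar robot in an island-free workspace, a centered disc of velocities makes the safest plan the solution of one linear problem. Among fixed velocity sets, and for goals of diameter at least one, centered discs are also the only ones for which that plan has polynomial worst-case mission time. In this model, the position of [2] that path-length penalties can be dropped is thus justified for a robot that steers equally well in all directions. For the octagon suggested by an eight-neighbor grid, exact optimization of safety can cause exponential delay.

### 6.1. Future Work

Three problems are not settled here.

1. **Mission time with islands:** The rotated density $m_y$ of Lemma 2 is in general singular at the zeros of $P_\star$, so the proof of Proposition 2 does not extend directly.
2. **Locating the critical points:** Proposition 1 gives a test for $P_\star$, but no algorithm for finding it when $k\ge1$.
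3. **Grids of fixed mesh:** Transferring Proposition 3 to the automaton of [2] would require a discrete version of the field (9) and of Lemma 7.
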